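# DEPTH REPLACES PRECISION AT A NEARLY LINEAR RATE: NONCOMMUTING LIBRARIES, ORDER, AND EXECUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A residual network that reuses a finite operation library over a fixed horizon approaches its infinite-depth limit at rate $D^{-1}$. At this rate, $b$ correct bits cost about $2^b$ layers. We prove that the order of noncommuting operations lowers the cost to $b\,\mathrm{polylog}\,b$.

For every library of rational $n\times n$ matrices, every interior target of the relaxed class, taken up to scalar gain, is approximated at depth $D$ within $\exp(-D/(\log D)^{C_n})$. Counting routes shows that this is optimal up to the logarithmic factor. The library is given in advance, need not contain inverses, and receives no auxiliary state. Two matrices with entries in $\{0,1\}$ give an example in every dimension. Arbitrary real libraries attain $\exp(-D^c)$.

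The same rates hold for bias-free ReLU libraries on finite data under a Lie rank condition, and they persist under write-back down to nearly the state precision. The proof obtains a small amount of entropy from arithmetic, amplifies it by commutators, and converts it into a covering statement.

## 1 INTRODUCTION

A route of $D$ layers through a library of $M$ operations carries $D\log M$ bits. The fixed-horizon theory of quantized computation converts few of them into accuracy. For the recursion

$$x_k=x_{k-1}+D^{-1}f_{w_k}(x_{k-1}),\qquad w\in\{1,\dots,M\}^D, \tag{1}$$

Soltanalian (2026) proves an $O(D^{-1})$ synthesis bound and exhibits an extremal target for which it is sharp. Patel & Soltanalian (2026) find the exact depth–library frontier for a spectral class in which the output depends only on how often each operation is used. Their open problems include noncommuting libraries and laws for typical fixed targets.

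They also observe that the contractions $x/2$ and $(x+1)/2$ have exponential resolution. This mechanism is unavailable in (1). Every route is bi-Lipschitz with a constant independent of $D$, so no layer is contracted into a low-order digit.

**The question.** *How many bits of accuracy can a given low-bit library extract from the order of its operations?*

**Contributions.**

**C1. A nearly exponential law.** Every rational linear library delivers $D^{1-o(1)}$ bits on its interior targets (Theorem 3). The correction needs only a reordering of $O(D/\log D)$ layers (Theorem 4).

**C2. The location of the power law.** Polynomial obstructions remain in the scalar gain and at the boundary of the relaxed class (Proposition 5).

**C3. A neural realization.** One route through a fixed ReLU library fits finitely many inputs simultaneously at the same rate (Theorem 6).

**C4. A different useful depth.** With $b$-bit write-back, depth $b\,\mathrm{polylog}\,b$ gives $b-O(\log b)$ correct bits (Corollary 7).

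Section A states the external results we use. Sections B to F contain the proofs, and Section G records the limits of the theorems.

## 2 THE INTERIOR OF THE RELAXED CLASS

Let $n\ge2$ and let $Q=\{A_1,\dots,A_M\}$ be a library of real $n\times n$ matrices. A word $w$ of length $r$ computes

$$P_w=(I+A_{w_r}/D)\cdots(I+A_{w_1}/D).$$

A readout that normalizes the residual stream sees $P$ only through $\bar P=(\det P)^{-1/n}P\in SL_n(\mathbb R)$. We work in this task quotient, with the Frobenius distance, and put $\mathcal A_D(Q)=\{\bar P_w:|w|=D\}$.

A relaxed computation solves $\dot P=\sum_i\alpha_i(t)A_iP$ with $P(0)=I$, where $\alpha(t)$ is a measurable probability vector. Let $\mathcal R(t)$ be the set of possible values of $\bar P(t)$. The relaxed class is $\mathcal A_\infty(Q)=\mathcal R(1)$.

**Definition 1** (Interior target). *A matrix $g\in SL_n(\mathbb R)$ is an interior target if $g'\in\mathcal R(t)$ for all $(g',t)\in SL_n(\mathbb R)\times\mathbb R$ near $(g,1)$.*

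Write $A_i^0$ for the traceless part of $A_i$.

**Proposition 2** (Existence of interior targets). *Interior targets exist if and only if the $A_i^0$ generate the Lie algebra $\mathfrak{sl}_n$. In that case they form an open dense subset of $\mathcal A_\infty(Q)$. The condition holds for the pair*

$$E_{11},\qquad E_{12}+E_{23}+\dots+E_{n1}, \tag{2}$$

*and therefore for all libraries of size $M\ge2$ outside a proper algebraic set.*

## 3 A NEARLY EXPONENTIAL LAW FROM OPERATION ORDER

Throughout, the rate is

$$\varepsilon_D=\begin{cases}\exp\big(-D/(\log D)^{C_n}\big)&\text{for a rational library},\\ \exp(-D^{c})&\text{for any other real library}.\end{cases} \tag{3}$$

The constant $C_n$ depends only on $n$. The constant $c>0$ may depend on the library and, in Section 4, on the inputs.

**Theorem 3** (Interior synthesis law). *For every library $Q$, every compact set $K$ of interior targets, and all sufficiently large $D$,*

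$$\sup_{g\in K}\operatorname{dist}(g,\mathcal A_D(Q))\le\varepsilon_D.$$

*Conversely, for almost every $g\in SL_n(\mathbb R)$ and all sufficiently large $D$,*

$$\operatorname{dist}(g,\mathcal A_D(Q))\ge D^{-1}M^{-D/(n^2-1)}.$$

Thus, for every rational library and almost every interior target,

$$\boxed{\ \log\frac1{\operatorname{dist}(g,\mathcal A_D(Q))}=D^{1-o(1)}.\ }$$

The upper bound comes from a statement about permutations of a fixed collection of layers. To prepare for several inputs, let the $A_i$ be block diagonal with $N$ blocks of size $n$. Normalization and traceless parts are taken block by block. Put

$$G=SL_n(\mathbb R)^N,\qquad S_m=\{\bar P_w:\ w\text{ uses each letter exactly }m\text{ times}\}\subset G.$$

A set is *$\delta$-dense in* a ball if every point of the ball is within $\delta$ of the set.

**Theorem 4** (Reordering). *Suppose the $A_i^0$ generate the Lie algebra of $G$. For every large $D$ there is $m=O(D/\log D)$ such that $S_m$ is $o(\varepsilon_D)$-dense in a ball of $G$ of radius $D^{-1/2}$.*

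The proof has three stages.

1. Words of length $m$ give exponentially many distinct products. Rationality separates them by $D^{-O(m)}$, so they have dimension at least $c/\log D$ in the sense of covering numbers.
2. Tripling the length multiplies a small dimension by a fixed factor greater than one. Reaching a constant dimension therefore costs only a power of $\log D$.
3. A known product theorem raises the dimension almost to $\dim G$, and a convolution estimate removes the remaining holes.

Neither restriction in Theorem 3 can be dropped.

**Proposition 5** (Two polynomial obstructions).

*(a) Without normalization, the worst-case error on any compact set of matrices with nonempty interior is at least $cD^{-(M-1)}$.*

*(b) For $Q=\{E_{12},E_{21}\}$, the worst-case error over all of $\mathcal A_\infty(Q)$ is at least $1/(2D)$.*

## 4 NEURAL REALIZATION ON FINITE DATA

Let $f_i(z)=V_i\,\mathrm{ReLU}(W_iz)$ on $\mathbb R^n$. Fix inputs $x=(x^1,\dots,x^N)$ such that no coordinate of any $W_ix^k$ vanishes. One route acts on all inputs through (1), with output $\Psi_w(x)\in\mathbb R^{nN}$.

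Relaxed computations also use one control for all inputs. Call $y$ an *interior target* if, for all $(x',y',t)$ near $(x,y,1)$, some relaxed computation takes $x'$ to $y'$ in time $t$.

The *rank condition* requires that the blockwise traceless parts of

$$A_i=\operatorname{diag}\big(f_i'(x^1),\dots,f_i'(x^N)\big) \tag{4}$$

generate $\mathfrak{sl}_n^N$. It involves only the Jacobians at the inputs and can be checked by linear algebra.

**Theorem 6** (ReLU libraries). *Under the rank condition, interior targets are open and dense among the relaxed outputs at time one. For every compact set $K$ of interior targets and all large $D$,*

$$\sup_{y\in K}\ \min_{|w|=D}|\Psi_w(x)-y|\le\varepsilon_D.$$

*For any nonzero, pairwise nonparallel inputs there is an integer matrix $W$ such that, with $M=2$ and $W_1=W_2=W$, the rank condition holds for all $(V_1,V_2)$ outside a proper algebraic set.*

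The exponent $C_n$ does not depend on the number of inputs or on the hidden width.

## 5 EXECUTION AT FINITE STATE PRECISION

Under write-back, each layer adds an arbitrary state error of norm at most $2^{-b}$.

**Corollary 7** (Nearly linear useful depth). *For a rational library in Theorem 3 or Theorem 6, depth $D=\lceil b(\log b)^{C_n+1}\rceil$ gives executed error at most $2^{-b+O(\log b)}$, uniformly on $K$.*

In the summable spectral class of Patel & Soltanalian (2026), the best minimax write-back error is of order $2^{-b/2}$. Error feedback reaches order $2^{-b}$ there, at depth of order $2^b$. On the interior targets considered here, write-back loses only logarithmically many bits, at exponentially smaller depth.

## 6 RELATED WORK AND CONCLUSION

**Positioning.** The closest results in model (1) are the first-order bounds of Soltanalian (2026) and Patel & Soltanalian (2026). The latter also treat interacting operations, by controlling prefix counts as in sum-up rounding (Sager et al., 2012).

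Faster rates are known when more of the system can be designed. Examples include the reconstruction filter in one-bit quantization (Güntürk, 2003) and the architecture of a low-precision network (Ou et al., 2024). Marcotte & Bruna (2026) obtain exact finite-depth interpolation from a continuum of residual layers. In our setting the operations, step size and state space are all prescribed.

Theorem 4 is a fixed-horizon relative of the Solovay–Kitaev theorem (Kuperberg, 2023) and its inverse-free versions (Bouland & Giurgica-Tiron, 2021; Bouland et al., 2026). Those results start from a fixed gate set whose words are dense. Our generators tend to the identity, a single motion of constant size uses a constant fraction of the depth, and the semigroup need not be dense.

The scheme of arithmetic separation, growth and mixing is due to Bourgain & Gamburd (2008). Boutonnet et al. (2017) develop it in noncompact groups for suitably chosen generators near the identity. Our generators are prescribed and their denominators grow with $D$. The starting dimension therefore tends to zero, while the product theorems of de Saxcé (2015) and He & de Saxcé (2021) are stated for a fixed positive dimension. Sections C and D bridge this gap.

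Several other ideas are borrowed. Section B.1 is a quantitative accessibility argument in the manner of Sussmann & Jurdjevic (1972). Section C adapts order shattering (Anstee et al., 2002) to distances. Section D uses commutators to change scale, as in the Solovay–Kitaev theorem and the product theorems. Lemma 15 is a local form of the argument of Gowers (2008), related to the mixing inequality of Boutonnet et al. (2017).

**Conclusion.** Operation counts carry $O(\log D)$ bits, and a library that responds only to counts cannot beat a power law. When a rational library has interior targets, operation order supplies $D^{1-o(1)}$ usable bits for each of them. The minimax width over the whole relaxed class can conceal this difference, because it includes the boundary.

# A NOTATION AND EXTERNAL RESULTS

## A.1 CONVENTIONS

Sections B, D and E assume the hypothesis of Theorem 4. Let $\mathfrak g$ be the Lie algebra of $G$, let $d=n^2-1\ge3$, and let $\pi$ denote projection onto any one factor. Haar measure is $\mu$. Logarithms of numbers are binary, and $\log$ of a matrix near $I$ is the inverse of $\exp$.

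Unnamed constants may depend on the library and on the parameter $\epsilon$ introduced below. They never depend on $D,m,j,J$ or $\theta$. The depth $D$ is always sufficiently large.

Let $\mathcal N_j(E)$ be the least number of sets of diameter at most $2^{-j}$ that cover $E$, and put $H_j=\log\mathcal N_j$. Near the identity, translations and the exponential map change $H_j$ by $O(1)$.

The set $S_m$ lies within $O(m/D)$ of $I$, and $S_mS_{m'}\subset S_{m+m'}$. In particular, $S_{m'}$ contains a translate of $S_m$ whenever $m'\ge m$.

## A.2 RESULTS USED WITHOUT PROOF

**(R1)** (Breuillard, 2008, Theorem 1.1.) There is $r_n$ with the following property. If a finite symmetric set $E\subset GL_n(\mathbb R)$ contains $I$ and generates a group that is not virtually solvable, then $E^{r_n}$ contains two elements that freely generate a nonabelian free group.

**(R2)** (Tao, 2008, Lemma 3.4.) If $E$ is a nonempty bounded open subset of a unimodular Lie group and $\mu(E^3)\le K\mu(E)$, then $\mu((E^{-1}E)^L)\le K^{C(L)}\mu(E)$. Here $C(L)\ge1$ depends only on $L$.

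Applying this to the $2^{-j}$-neighborhood of a set $S$ near the identity gives

$$H_j\big((S^{-1}S)^L\big)-H_j(S)\le C(L)\big(H_j(S^3)-H_j(S)\big)+O_L(1). \tag{5}$$

**(R3)** (He & de Saxcé, 2021, Theorem 1.2 of the arXiv version.) Let $G$ be a connected perfect Lie group with a left-invariant Riemannian metric, and let $\mathcal N(E,\rho)$ denote the covering number by $\rho$-balls. There is an identity neighborhood such that for every $\kappa>0$ some $\epsilon_*>0$ satisfies the following for all small $\delta$. Suppose $E$ lies in that neighborhood and

1. $\mathcal N(E,\delta)<\delta^{-\dim G+\kappa}$;
2. the image of $E$ in each quotient by a proper closed connected normal subgroup has $\rho$-covering number at least $\delta^{\epsilon_*}\rho^{-\kappa}$ for all $\rho\ge\delta$;
3. for each proper closed connected subgroup, some point of $E$ is farther than $\delta^{\epsilon_*}$ from it.

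Then $\mathcal N(E^3,\delta)\ge\delta^{-\epsilon_*}\mathcal N(E,\delta)$.

**(R4)** (Schnirelmann; see Nathanson, 1996, Chapter 7.) If $0\in T\subset\mathbb Z_{\ge0}$ and $|T\cap[1,i]|\ge ai$ for all $i\ge1$, then the $L$-fold sumset $LT$ satisfies $|LT\cap[1,i]|\ge(1-(1-a)^L)\,i$ for all $i\ge1$.

**(R5)** (Gelfand & Naimark, 1947.) Consider the $ax+b$ group, generated by $e^{sX}$ and $e^{tY}$ with $[Y,X]=X$. A separable unitary representation with no nonzero vector fixed by all $e^{sX}$ embeds in $L^2(\mathbb R;\ell^2)$. There $e^{sX}$ acts by $v(\xi)\mapsto e^{is\xi}v(\xi)$, and $e^{tY}$ acts by $v(\xi)\mapsto e^{t/2}v(e^t\xi)$.

# B COARSE NETS AND THE ARITHMETIC SEED

## B.1 A NET AT RESOLUTION $1/D$

**Lemma 8** (Coarse net). *There is $C_Q\ge1$ such that, whenever $0<\eta=m/D\le1/C_Q$, the set $S_m$ is $(C_Q/D)$-dense in a ball of radius $\eta^{C_Q}$.*

*Proof.* Let $\Gamma$ be the group generated by all $e^{tA_i^0}$. Let $V$ be the span of the vectors $\mathrm{Ad}(g)A_i^0-A_i^0$ with $g\in\Gamma$. This space is $\mathrm{Ad}(\Gamma)$-invariant, so it is an ideal. It contains every $[A_{i'}^0,A_i^0]$, so $\mathfrak g/V$ is abelian. Hence $V=\mathfrak g$.

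Choose a basis of the form $\mathrm{Ad}(g_p)X_p-X_p$, with $g_p\in\Gamma$ and $X_p\in\{A_i^0\}$. The map

$$s\mapsto\prod_p g_pe^{s_pX_p}g_p^{-1}e^{-s_pX_p}$$

has full rank at $s=0$. Writing out the $g_p$ gives a sequence of letters $i_1,\dots,i_R$ in which each letter has total time zero. Append any missing letters with time zero. Define

$$\Theta(t)=e^{t_1A^0_{i_1}}\cdots e^{t_RA^0_{i_R}},\qquad \mathcal W_\eta=\Big\{t:\sum_{r:\,i_r=i}t_r=\eta\ \text{ for all }i\Big\}.$$

Let $\Delta(t)$ be the sum of the squared minors of order $\dim G$ of $\Theta'(t)|_{\mathcal W_0}$. It is analytic, and it is nonzero at a point of $\mathcal W_0$. By continuity it is nonzero somewhere on some $\mathcal W_\eta$ with $\eta>0$. By analyticity that point can be chosen with positive coordinates.

Thus there is a positive $t^*\in\mathcal W_1$ for which $\eta\mapsto\Delta(\eta t^*)$ is not identically zero. Its zero at the origin has finite order. Consequently, for all small $\eta>0$,

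$$\Theta'(\eta t^*)|_{\mathcal W_0}\text{ maps onto the tangent space of }G\text{, with a right inverse of norm at most }\eta^{-C}. \tag{6}$$

The ball of radius $\eta^{C+2}$ about $\eta t^*$ in $\mathcal W_\eta$ consists of positive vectors. The second derivatives of $\Theta$ are bounded there. By the inverse function theorem, its image contains a ball of radius $c\eta^{2C+2}$.

For $t$ in this ball, round each $Dt_r$ up or down so that the total for each letter remains $m$. Since $\overline{(I+A_i/D)^r}=e^{rA_i^0/D}+O(1/D)$ for $r\le D$, this gives an element of $S_m$ within $O(1/D)$ of $\Theta(t)$. □

Let $0<\epsilon\le1/(100d)$ be a constant, to be chosen in Section E.1. Set

$$\ell=\lfloor\log D\rfloor,\qquad \beta=\lfloor\epsilon\ell\rfloor,\qquad \sigma=2^{-\beta},\qquad \gamma=\epsilon/(2C_Q).$$

Call $m$ *admissible* if $D^{1-\gamma}\le m\le D/\sqrt{\log D}$. Then $S_m$ lies within $o(1)$ of $I$, and the ball of Lemma 8 has radius at least $D^{-\epsilon/2}\gg\sigma$. This has two consequences.

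**(N1)** $H_i(\pi S_m)\ge d(i-\beta)-O(1)$ for $0\le i\le\ell$. In particular, $H_\ell(\pi S_m)\ge 5\ell/2$.

**(N2)** For every $Y\in\mathfrak g$ with $|Y|\le\sigma$, some $u\in S_m^{-1}S_m$ has $\log u=Y+O(1/D)$.

## B.2 ENTROPY FROM DENOMINATORS

Fix an integer $J$ with $\ell\le J\le D$. Call $m$ *$\theta$-rich* if

$$H_j(\pi S_m)\ge\theta j\qquad\text{for every factor }\pi\text{ and every integer }j\in[\ell,J].$$

**Lemma 9** (Seed). *Every admissible $m$ is $(1/J)$-rich. If the library is rational and $J\le m$, then $m$ is $(c/\ell)$-rich.*

*Proof.* The first claim follows from (N1). For the second, put $g_i=\pi(\overline{I+A_i/D})$ and let $\Gamma$ be the group that these elements generate.

*The group is dense.* We have $D\log g_i\to\pi A_i^0$, and generation of a Lie algebra is an open condition. So the $\log g_i$ generate $\mathfrak{sl}_n$. The Lie algebra of the closure of $\Gamma$ is invariant under $\mathrm{Ad}\,g_i$, and hence under $\mathrm{ad}\log g_i$. It is therefore an ideal, and $\Gamma$ is dense or discrete.

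Suppose it is discrete, and take $g\in\Gamma\setminus\{I\}$ closest to $I$. Its commutator with each $g_i$ is closer still, so it is trivial. Then $\log g\ne0$ is central in $\mathfrak{sl}_n$, which is impossible. Thus $\Gamma$ is dense, and in particular not virtually solvable.

*Positive words are numerous.* By (R1), there is a free pair $a,a'$ of words of length at most $r_n$ in the $g_i^{\pm1}$. For a finite nonempty $E\subset\Gamma$, the edges $(x,ax)$ and $(x,a'x)$ inside $E$ form a forest. Hence $|aE\setminus E|+|a'E\setminus E|\ge|E|$.

The function $g\mapsto|gE\setminus E|$ is subadditive and invariant under inversion. So $|g_iE\setminus E|\ge|E|/(2r_n)$ for some $i$. By induction, positive words of length at most $r$ give at least $(1+1/(2r_n))^r$ elements.

At least a fraction $(r+1)^{-M}$ of these elements are represented by words with the same letter counts. Appending one common word makes every count equal to $r$. Therefore $\log|\pi S_r|\ge cr-O(1)$.

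*Distinct products are separated.* Let $q$ be a common denominator of the library, and take $r=\lfloor j/(3M\ell)\rfloor\le m$. The words defining $S_r$ have entries in $(qD)^{-Mr}\mathbb Z$. In each block they share one determinant, which is $1+o(1)$. Distinct elements of $\pi S_r$ are therefore at distance at least $\frac12(qD)^{-Mr}>2^{-j}$.

It follows that $H_j(\pi S_m)\ge cj/\ell-O(1)$. The additive constant is absorbed using (N1). □

# C COUNTING PATTERNS OF SCALES

For a finite set $E\subset\mathbb R^d$ and $i\ge1$, put

$$\partial_iE=\{x\in E:\ 2^{-i}<|x-x'|\le2^{1-i}\text{ for some }x'\in E\}.$$

For $B=\{i_1<\dots<i_r\}$, let $E_B=\partial_{i_1}\cdots\partial_{i_r}E$, and let $E_\varnothing=E$. Define

$$\mathcal B_j(E)=\{B\subset\{1,\dots,j\}:E_B\ne\varnothing\}.$$

Each $\partial_i$ is monotone and satisfies $\partial_iE\subset E$. Hence $\mathcal B_j(E)$ is closed under taking subsets.

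**Lemma 10** (Entropy gives patterns). *There is $c_0=c_0(d)\in(0,1]$ such that every finite nonempty $F\subset\mathbb R^d$ of diameter at most one satisfies*

$$\#\{1\le i\le j:\partial_iF\ne\varnothing\}\ \ge\ \log|\mathcal B_j(F)|\ \ge\ c_0H_j(F).$$

*Proof.* The first inequality holds because every member of $\mathcal B_j(F)$ consists of such indices.

A subset of $E\setminus\partial_iE$ of diameter at most $2^{1-i}$ has diameter at most $2^{-i}$. So for some $C=C(d)$,

$$\mathcal N_i(E)\le\mathcal N_{i-1}(E)+2^C\mathcal N_{i-1}(\partial_iE).$$

Iterate from $i=j$ down to $i=1$. Since $2^{|B|}\le|\mathcal B_j(F)|$ for every member $B$, we obtain

$$\mathcal N_j(F)\le\sum_{B\in\mathcal B_j(F)}2^{C|B|}\le|\mathcal B_j(F)|^{1+C}.\qquad\square$$

**Lemma 11** (Superposition). *There is $k=k(d)$ with the following property. Let $F$ be as in Lemma 10, with $H_j(F)\ge h\ge1$. Let $\Lambda\subset\{0,\dots,2j\}$ satisfy $|\Lambda|\ge18kh$.*

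*For each $\lambda\in\Lambda^k$, let $\Phi_\lambda:F^k\to\mathbb R^d$ be a map. Assume that changing only its $a$-th argument, from $x$ to $x'$, moves its value by a distance within a factor $4$ of $2^{-\lambda_a}|x-x'|$. Then for some $\lambda$,*

$$H_{3j+4}\big(\Phi_\lambda(F^k)\big)\ge15h.$$

*Proof.* A member of $\mathcal B_j(F)$ is determined by its intersections with the residue classes modulo $9$. So the members contained in some one class form a subset-closed family $\mathcal B$ with

$$\log|\mathcal B|\ge h':=c_0h/9.$$

Choose $\Lambda'\subset\Lambda$ in one residue class, with $|\Lambda'|\ge2kh$. For $\lambda\in(\Lambda')^k$, put

$$Z=\Phi_\lambda(F^k),\qquad \mathcal U_\lambda=\Big\{\bigcup_{a=1}^k(B_a+\lambda_a):B_a\in\mathcal B\Big\}.$$

All these unions lie in one residue class within $[1,3j]$.

*Step 1: every union is a pattern of $Z$.* Define $\partial_i'$ and $Z'_B$ as before, using the wider distance window $[2^{-i-2},2^{-i+3}]$. Since $\mathcal B$ is subset-closed, each $B\in\mathcal U_\lambda$ is a disjoint union of sets $B_a+\lambda_a$. We show by induction on $|B|$ that

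$$\Phi_\lambda(F_{B_1}\times\dots\times F_{B_k})\subset Z'_B.$$

This is clear for $B=\varnothing$. Otherwise write $\min B=i+\lambda_a$, where $i=\min B_a$. Each $x_a\in F_{B_a}$ has a partner in $F_{B_a\setminus\{i\}}$ at distance in $(2^{-i},2^{1-i}]$. Replacing $x_a$ by its partner moves $\Phi_\lambda$ by a distance in the window of $\partial'_{i+\lambda_a}$. Both values lie in $Z'_{B\setminus\{\min B\}}$ by induction. This proves the inclusion, and so $Z'_B\ne\varnothing$.

*Step 2: patterns give entropy.* Let $p_i(E)$ be the largest size of a subset of $E$ with pairwise distances at least $2^{-i-3}$. We claim

$$p_i(E)\ge p_{i-9}(E)+p_{i-9}(\partial_i'E). \tag{7}$$

Take sets $E_1\subset E$ and $E_2\subset\partial'_iE$ attaining the terms on the right. Each is $64\cdot2^{-i}$-separated. Every $x\in E_2$ has a partner $x'\in E$ at distance between $2^{-i-2}$ and $8\cdot2^{-i}$.

At most one point of $E_1$ is closer than $2^{-i-3}$ to $\{x,x'\}$, and it cannot be that close to both. So one of $x,x'$ is at distance at least $2^{-i-3}$ from $E_1$. The points selected for different $x$ are at least $48\cdot2^{-i}$ apart. Adding them to $E_1$ proves (7).

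Iterating (7) downward through the residue class counts every nonempty $Z'_B$ at least once. Hence $H_{3j+4}(Z)\ge\log|\mathcal U_\lambda|$.

*Step 3: some $\lambda$ gives many unions.* Put $r=\lceil h'/(2\log(ek))\rceil$, and note that $r\le h$.

Suppose first that all members of $\mathcal B$ have size at most $r-1$. Each union then has at most $k(r-1)$ elements. It has at most $(ek)^{r-1}\le2^{h'/2}$ subsets of size at most $r-1$, so it arises from at most $2^{kh'/2}$ tuples. There are at least $2^{kh'}$ tuples. Thus $\log|\mathcal U_\lambda|\ge kh'/2$ for any $\lambda$.

Otherwise some $B\in\mathcal B$ has exactly $r$ elements. If $B'$ is a union of fewer than $k$ translates of $B$, then

$$\sum_{\nu\in\Lambda'}|B'\cap(B+\nu)|\le kr^2\le|\Lambda'|\,r/2.$$

So some translate adds at least $r/2$ new elements. A greedy choice of $\lambda$ gives a union of size at least $kr/2$, and all its subsets belong to $\mathcal U_\lambda$.

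In both cases $\log|\mathcal U_\lambda|\ge kh'/(4\log(ek))$. This is at least $15h$ when $k$ is large in terms of $d$. □

# D GROWTH AT VANISHING DIMENSION

Fix an admissible $m$ and a factor $\pi$. Put $S=\pi S_m$ and $U=S^{-1}S$. The set $U$ is symmetric and contains $I$. Its elements need not be realizable by routes; inequality (5) will return us to positive words. Record the sizes occurring in $U$ by

$$T=\{i\ge0:\ 2^{-i-1}\sigma<|\log u|\le2^{-i}\sigma\text{ for some }u\in U\}.$$

## D.1 DILATIONS FROM COMMUTATORS

A *dilation of exponent $\lambda$ and cost $L$* is a smooth map $\psi$ of the ball $\{|Z|\le\sigma\}\subset\mathfrak{sl}_n$ into itself such that

$$\psi(0)=0,\qquad \psi'=2^{-\lambda}(\mathrm{Id}+O(\sigma)),\qquad e^Z\in U^r\ \Rightarrow\ e^{\psi(Z)}\in U^{Lr}\quad(r\ge1).$$

Under a bounded number of compositions, exponents add and costs multiply. Put $\beta'=(2d+3)\beta$, so that $\beta'\le\ell$.

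**Lemma 12** (Dilations). *For each $i\in T$ there is a dilation of exponent $i+\beta'$ and cost $L_0=L_0(n)$.*

*Proof.* Let $u=e^X$ witness $i\in T$, put $\hat X=X/|X|$, and fix a basis $Y_1,\dots,Y_d$ of $\mathfrak{sl}_n$. Let $V_r$ be the span of the brackets $[Y_{p_1},[\dots,[Y_{p_r},\hat X]]]$.

The algebra is perfect and has trivial center, so the Jacobi identity gives $0\ne V_1\subset V_2\subset\cdots$. The chain increases strictly until it reaches an ideal. Hence $V_d=\mathfrak{sl}_n$.

For the basis $Y^p$ dual under the Killing form, the Casimir identity reads $\sum_p\mathrm{ad}(Y^p)\,\mathrm{ad}(Y_p)=\mathrm{Id}$. Expanding each $Y^p$ in $V_d$ gives

$$Z=\sum_{\mathbf p=(p_0,\dots,p_d)}\Big[\,[Y_{p_1},[\dots,[Y_{p_d},\hat X]]]\,,\ [c_{\mathbf p}Y_{p_0},Z]\,\Big]\qquad\text{for all }Z. \tag{8}$$

By compactness of the unit sphere, the $c_{\mathbf p}$ can be bounded independently of $\hat X$.

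Choose $s$ with $s^{d+1}|X|=2^{-i-\beta'}$. Then $\sigma^2\le s\le2\sigma^2$. Since $1/D\le\sigma^3$, (N2) supplies elements of $U$ with logarithms $s(Y_p+O(\sigma))$ and $s(c_{\mathbf p}Y_{p_0}+O(\sigma))$.

In each term of (8), replace brackets by group commutators. Substitute these elements for the $Y_p$ and $c_{\mathbf p}Y_{p_0}$, substitute $u$ for $\hat X$, and substitute $e^Z$ for $Z$. Call the logarithm of the result $\phi_{\mathbf p}(Z)$.

The logarithm of a nested commutator is analytic in the logarithms of its arguments, and it vanishes when any one of them is zero. Its multilinear term is the corresponding Lie bracket. Every other Taylor term contains all the arguments, and one of them at least twice. All our arguments have norm at most $\sigma$. Therefore $\phi_{\mathbf p}'(Z)$ equals $s^{d+1}|X|$ times the corresponding linear map in (8), with error $O(\sigma s^{d+1}|X|)$.

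Set $\psi=\log\prod_{\mathbf p}e^{\phi_{\mathbf p}}$. For bounded $q$,

$$\partial_{X_a}\log(e^{X_1}\cdots e^{X_q})=\mathrm{Id}+O\big(\max_r|X_r|\big). \tag{9}$$

Together with (8), this gives $\psi'=2^{-i-\beta'}(\mathrm{Id}+O(\sigma))$. Also $\psi(0)=0$, so $\psi$ preserves the ball. Finally, $e^{\psi(Z)}$ is a product of elements of $U\cup\{e^{\pm Z}\}$ whose number depends only on $n$. □

## D.2 TRIPLING MULTIPLIES THE DIMENSION

**Proposition 13** (Growth). *There are $\theta_0\in(0,1/10]$ and $c_2\in(0,1]$, depending only on $n$, with the following property. If $m$ is admissible and $\theta$-rich with $0<\theta\le\theta_0$, then $3m$ is $(1+c_2)\theta$-rich.*

*Proof. Localization.* Let $i\in[\ell,J]$ satisfy $\theta i\ge\ell/5$. Split $S$ into $O(\sigma^{-d})$ pieces of diameter at most $\sigma/10$. Choose a piece $S'$ with largest $H_i$, choose $g_0\in S'$, and put $F^{(i)}=\log(g_0^{-1}S')$. Since $d\beta\le\ell/100$,

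$$H_i(F^{(i)})\ge\theta i-d\beta-O(1)\ge0.9\,\theta i. \tag{10}$$

The set $F^{(i)}$ contains $0$, has diameter at most $\sigma/5$, and satisfies $\exp F^{(i)}\subset U$.

*Many sizes occur.* We claim that, for some $c_1=c_1(n)\in(0,1]$,

$$0\in T,\qquad |T\cap[1,i]|\ge c_1\theta i\quad(1\le i\le J). \tag{11}$$

By (N2), $T$ contains every integer in $[0,\ell/2]$. This proves (11) when $\theta i<\ell$.

Now let $\theta i\ge\ell$. By Lemma 10 and (10), at least $0.9c_0\theta i$ indices $r\le i$ admit points $x,x'\in F^{(i)}$ with $2^{-r}<|x-x'|\le2^{1-r}$. The element $e^{-x}e^{x'}$ lies in $U$, and the norm of its logarithm is within a factor $2$ of $|x-x'|$. So $T$ contains an integer within $2$ of $r-\beta$. Each integer arises from at most five values of $r$, which proves (11).

*Constants.* With $k$ from Lemma 11, set

$$L=\lceil36k/c_1\rceil,\qquad \theta_0=\frac1{5L},\qquad L_1=kL_0^L,\qquad c_2=\frac1{C(L_1)}.$$

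Fix $j\in[\ell,J]$. Since $S^3\subset\pi S_{3m}$, it suffices to prove $H_j(S^3)\ge(1+c_2)\theta j$. If $\theta j\le\ell$, this follows from (N1).

Assume $\theta j>\ell$, and put $j'=\lfloor j/4\rfloor$ and $h=\theta j/5$. Then $j'\ge\ell$ and $\theta j'\ge\ell/5$. By (10), the set $F=F^{(j')}$ has $H_{j'}(F)\ge h\ge1$.

*Many dilations exist.* Put $\Lambda=(LT\cap[1,j'])+L\beta'$. Because $L\beta'\le L\theta j\le j'$, we have $\Lambda\subset[0,2j']$. Apply (R4) after adjoining to $T$ all integers above $J$, which does not affect sums up to $j'$. This gives

$$|\Lambda|\ge\big(1-(1-c_1\theta)^L\big)j'\ge c_1\theta Lj'/2\ge18kh.$$

Composing $L$ maps from Lemma 12 gives, for each $\nu\in\Lambda$, a dilation $\psi_\nu$ of exponent $\nu$ and cost $L_0^L$.

*Superposition.* Define

$$\Phi_\lambda(x_1,\dots,x_k)=\log\big(e^{\psi_{\lambda_1}(x_1)}\cdots e^{\psi_{\lambda_k}(x_k)}\big).$$

By (9), its derivative in $x_a$ is $2^{-\lambda_a}(\mathrm{Id}+O(\sigma))$ on a convex domain containing $F^k$. So Lemma 11 applies at scale $j'$. We have $\exp\Phi_\lambda(F^k)\subset U^{L_1}$ and $3j'+4\le j$. Hence

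$$H_j(U^{L_1})\ge3\theta j-O(1).$$

*Removing inverses.* With $C=C(L_1)$, inequality (5) gives

$$C\,H_j(S^3)\ge H_j(U^{L_1})+(C-1)H_j(S)-O(1)\ge(C+2)\theta j-O(1).$$

Since $\theta j>\ell$, the right side is at least $(C+1)\theta j$. □

# E PROOF OF THE REORDERING THEOREM

## E.1 FROM POSITIVE TO NEARLY FULL DIMENSION

Let $\epsilon_*$ be given by (R3) for $G$ and $\kappa=\theta_0$. We now fix

$$\epsilon=\min\{1/(100d),\ \epsilon_*/2\}.$$

This is legitimate because $\theta_0$ does not depend on $\epsilon$. Put $R_*=\lceil\dim G/\epsilon_*\rceil$.

**Lemma 14** (Filling). *If $m$ is $\theta_0$-rich and both $m$ and $3^{R_*}m$ are admissible, then*

$$H_j(S_{3^{R_*}m})\ge(\dim G-1/10)\,j-O(1)\qquad(\ell\le j\le J).$$

*Proof.* Put $\delta=2^{-j}$, so that $\delta^{\epsilon_*}\le\sigma^2$. We check conditions 2 and 3 of (R3) for $E=S_{3^rm}$, where $0\le r\le R_*$.

Every quotient in condition 2 projects onto a factor of $G$. For $\delta\le\rho\le2^{-\ell}$, richness gives $\mathcal N(\pi E,\rho)\ge c\rho^{-\theta_0}$. For $2^{-\ell}\le\rho\le1$, (N1) gives $\mathcal N(\pi E,\rho)\ge c\sigma/\rho$. Both bounds suffice, and the case $\rho>1$ is trivial.

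Suppose $E$ lies within $\sigma^2$ of a closed connected subgroup $G'$. Let $(Y_p)$ be an orthonormal basis of $\mathfrak g$. By (N2), $G'$ contains elements $g_p$ with $\log g_p=\sigma(Y_p+O(\sigma))$. These logarithms span $\mathfrak g$.

The Lie algebra of $G'$ is invariant under each $\mathrm{Ad}\,g_p$, and hence under $\mathrm{ad}\log g_p$. So it is an ideal, and $G'$ is a product of factors. Since $G'$ contains all the $g_p$, it equals $G$. This proves condition 3.

As long as condition 1 holds, each tripling multiplies $\mathcal N(E,\delta)$ by at least $\delta^{-\epsilon_*}$. So condition 1 fails for some $r\le R_*$. Since $\theta_0\le1/10$, the lemma follows. □

## E.2 REMOVING THE HOLES

**Lemma 15** (Triple products contain balls). *Let $\Omega\subset G$ be compact. If $E\subset\Omega$ is measurable with $a=\mu(E)>0$, then $E^3$ contains a ball of radius $c_\Omega a^3$.*

*Proof.* Let $\tau$ be the left regular representation on $L^2(G)$. Let $X$ be a nilpotent matrix of rank one in one factor. It is conjugate to $E_{12}$, so there is $Y\in\mathfrak g$ with $[Y,X]=X$. The subgroup $e^{\mathbb RX}$ is closed and noncompact, so it fixes no nonzero vector of $L^2(G)$. Thus (R5) applies.

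For $v,w\in L^2(G)$ and $z\in\mathbb R$, put $w_z=\tau(e^{zX})w-w$. In the model of (R5), Plancherel's theorem gives

$$\begin{aligned}\int_0^1\!\!\int_{\mathbb R}|\langle\tau(e^{sX}e^{tY})v,w_z\rangle|^2\,ds\,dt
&\le2\pi\int_{\mathbb R}|e^{iz\xi}-1|^2\,\|w(\xi)\|^2\int_0^1e^t\|v(e^t\xi)\|^2\,dt\,d\xi\\
&\le C|z|\,\|v\|^2\|w\|^2.\end{aligned}$$

The last step uses that the inner integral is at most $\|v\|^2/|\xi|$, and that $|e^{iz\xi}-1|^2\le2|z\xi|$.

Replace $v$ by $\tau(g)v$. Integrate over $g$ in a compact set containing $(e^{sX}e^{tY})^{-1}\Omega$ for all $s,t\in[0,1]$. Left invariance of $\mu$ yields

$$\int_\Omega|\langle\tau(g)v,w_z\rangle|^2\,d\mu(g)\le C|z|\,\|v\|^2\|w\|^2. \tag{12}$$

Now define

$$\chi(x)=\int_E\langle\tau(g)\mathbf 1_E,\tau(x)\mathbf 1_{E^{-1}}\rangle\,d\mu(g)=\int_E\mu(gE\cap xE^{-1})\,d\mu(g).$$

This function is nonnegative, vanishes outside $E^3$, and has integral $a^3$. So $\chi(x_0)\ge ca^3$ for some $x_0$. By (12) and the Cauchy–Schwarz inequality,

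$$|\chi(e^{zX}x)-\chi(x)|\le C|z|^{1/2}a^{3/2}\qquad\text{for all }x.$$

Rank-one nilpotent matrices span $\mathfrak g$; choose a basis $(X_p)$ of them. Then $\chi\big(\prod_pe^{z_pX_p}\,x_0\big)>0$ whenever all $|z_p|\le c'a^3$. These points cover a ball of radius $c_\Omega a^3$. □

## E.3 JOINING THE SCALES

*Proof of Theorem 4.* Put $C_*=\log3/\log(1+c_2)$, which depends only on $n$. Choose parameters as follows.

| Library | $m_0$ | $J$ | $\theta$ |
|---|---|---|---|
| rational | $\lfloor D/(\log D)^{C_*+2}\rfloor$ | $m_0$ | $c/\ell$ |
| real | $\lceil D^{1-\gamma}\rceil$ | $\lfloor D^{\gamma/(2C_*)}\rfloor$ | $1/J$ |

By Lemma 9, $m_0$ is $\theta$-rich. In both cases $\ell\,\theta^{-C_*}m_0=O(D/\log D)$, so all the lengths below are admissible.

Repeated use of Proposition 13 gives a $\theta_0$-rich integer $m_1=O(\theta^{-C_*}m_0)$. For each $j\in[\ell,J]$, Lemma 14 shows that the $2^{-j}$-neighborhood of $S_{3^{R_*}m_1}$ has measure at least $c2^{-j/10}$. Put $m_2=3^{R_*+1}m_1$. By Lemma 15,

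$$S_{m_2}\text{ is }O(2^{-j})\text{-dense in a ball of radius }c2^{-3j/10}\qquad(\ell\le j\le J). \tag{13}$$

Let $j_r=\min\{2^r\ell,J\}$ for $r\ge0$, so that $j_\ell=J$. Let $z_r$ be the center of the ball in (13) at scale $j_r$. Products of at most $\ell+1$ factors taken from $S_{m_2}$ and the $z_r$ lie within $o(1)$ of $I$. The constants below therefore do not accumulate.

Let $y\in G$ be within $D^{-1/2}$ of $z_0\cdots z_\ell$. We choose $x_0,\dots,x_\ell\in S_{m_2}$ in turn. Suppose that

$$|y-x_0\cdots x_{r-1}z_r\cdots z_\ell|=O(2^{-j_r/2}),$$

as is true for $r=0$. Then $(x_0\cdots x_{r-1})^{-1}\,y\,(z_{r+1}\cdots z_\ell)^{-1}$ lies in the ball about $z_r$. Choose $x_r$ within $O(2^{-j_r})$ of it. The new error is $O(2^{-j_r})$, which is $O(2^{-j_{r+1}/2})$.

After the last step, $|y-x_0\cdots x_\ell|=O(2^{-J})$. This product lies in $S_m$ for $m=(\ell+1)m_2=O(D/\log D)$. Finally, $2^{-J}=o(\varepsilon_D)$ if we take $C_n=C_*+3$ and $c=\gamma/(3C_*)$ in (3). □

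# F PROOFS OF THE SYNTHESIS AND EXECUTION LAWS

## F.1 FIRST-ORDER ROUNDING

The next lemma is standard (Sager et al., 2012; Soltanalian, 2026).

**Lemma 16.** *Let the fields $f_i$ be globally Lipschitz and let the initial state range over a bounded set. For $r\le D$, every relaxed endpoint at time $r/D$ is within $O(1/D)$ of the endpoint of a word of length $r$.*

*Proof.* At step $k$, choose the letter whose current count lags furthest behind $D\int_0^{k/D}\alpha_i$. After each step the lags sum to zero and all exceed $-1$, so they are bounded by $M$.

Let $\omega$ be the resulting piecewise constant control. Then $\int_0^t(\alpha_i-\omega_i)=O(1/D)$. Along the relaxed trajectory, $s\mapsto f_i(x(s))$ is Lipschitz. Integration by parts gives

$$\int_0^t\sum_i(\alpha_i-\omega_i)f_i(x(s))\,ds=O(1/D).$$

Gronwall's inequality bounds the distance between the two flows by $O(1/D)$. Euler discretization adds another $O(1/D)$. □

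## F.2 LINEAR LIBRARIES

*Proof of Proposition 2.* The normalized flow solves $\dot{\bar P}=\sum_i\alpha_iA_i^0\bar P$. If the $A_i^0$ generate a proper subalgebra, the flow stays in a Lie subgroup of lower dimension, and there is no interior target.

Otherwise, by (6), the map $t\mapsto(\Theta(t),\sum_rt_r)$ is a submersion at the positive vector $\eta t^*$ for small $\eta$. Replace the first $M\eta$ units of time of any relaxed control by this schedule. The new endpoint is an interior target within $O(\eta)$ of the old one. Openness is immediate from the definition.

For (2), let $A$ be the second matrix. Its first and second brackets with $E_{11}$ are $E_{12}-E_{n1}$ and $E_{12}+E_{n1}$. Repeated brackets of $E_{12}$ and $E_{n1}$ with $A-E_{12}-E_{n1}$ give all $E_{1k}$ and $E_{k1}$ with $k\ge2$. These generate $\mathfrak{sl}_n$. Failure of generation is an algebraic condition, which proves the last claim. □

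*Proof of Theorem 3.* We may assume $K\ne\varnothing$, so that Theorem 4 applies with $N=1$. Let $z=I+o(1)$ be the center of its ball, and put $r=D-Mm=(1-o(1))D$.

By compactness, $gz^{-1}\in\mathcal R(r/D)$ for all $g\in K$ once $D$ is large. Lemma 16 gives a word $v$ of length $r$ with $\bar P_v^{-1}g=z+O(1/D)$. Theorem 4 gives a word $w$ of length $Mm$ with $\bar P_w=\bar P_v^{-1}g+o(\varepsilon_D)$. The route $w$ followed by $v$ has length $D$ and error $o(\varepsilon_D)$.

For the converse, $\mathcal A_D(Q)$ has at most $M^D$ points, all in a fixed compact set. Its neighborhood of radius $D^{-1}M^{-D/d}$ has measure $O(D^{-d})$. This is summable in $D$, and the Borel–Cantelli lemma applies. □

*Proof of Proposition 5.* (a) The determinant of $P_w$ depends only on the letter counts, so it takes at most $(D+1)^{M-1}$ values. The determinants of the targets contain an interval, and $\det$ is Lipschitz on bounded sets.

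(b) The $(2,1)$ entry of every word is either zero or at least $1/D$. The relaxed endpoint $e^{(1-s)E_{12}}e^{sE_{21}}$ has $(2,1)$ entry $s$. Take $s=1/(2D)$. □

## F.3 RELU LIBRARIES AND WRITE-BACK

*Proof of Theorem 6.* Near $x$, the stacked fields are exactly the linear maps (4), which are rational when the weights are. Every $x^k$ is nonzero, so $g\mapsto gx$ is a submersion from $G$ to $\mathbb R^{nN}$ at the identity.

*Density.* Variations of $t$ along $\mathcal W_0$ preserve both the total time and the block determinants. By (6), the map

$$(x',t)\mapsto\Big(x',\ e^{t_1A_{i_1}}\cdots e^{t_RA_{i_R}}x',\ \sum_rt_r\Big)$$

is therefore a submersion at $(x,\eta t^*)$ for small $\eta$. Relaxed flows are bi-Lipschitz homeomorphisms. The replacement argument of Proposition 2 now shows that interior targets are dense, and they are open by definition.

*Approximation.* The words of Theorem 4 have length $o(D)$, so their trajectories stay in the region where the fields are linear. They all have the same block determinants. Hence their outputs are $o(\varepsilon_D)$-dense in a ball of radius $cD^{-1/2}$ about a point $x'=x+o(1)$.

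For $y\in K$, Lemma 16 gives a word $v$ of length $D-Mm$ with $\Psi_v(x')=y+O(1/D)$. Each map $\mathrm{id}+f_i/D$ is a homeomorphism with bi-Lipschitz constant $1+O(1/D)$. So $\Psi_v$ is a uniformly bi-Lipschitz homeomorphism, and $\Psi_v^{-1}(y)=x'+O(1/D)$.

Choose the initial word $w$ with $\Psi_w(x)=\Psi_v^{-1}(y)+o(\varepsilon_D)$. Following it by $v$ gives error $o(\varepsilon_D)$.

*The rank condition.* Consider the vectors

$$\big(\mathbf 1\{\xi\cdot x^k>0\}\,\xi\big)_{k\le N}\in\mathbb R^{nN},$$

where $\xi$ is an integer vector orthogonal to no input. Suppose $(\zeta_k)$ is orthogonal to all of them. On each open chamber cut out by the hyperplanes $(x^k)^\perp$, we get $\sum_{k:\,\xi\cdot x^k>0}\zeta_k=0$. These hyperplanes are distinct, so comparing adjacent chambers gives $\zeta_k=0$ for every $k$.

Thus finitely many such vectors span $\mathbb R^{nN}$. Use the corresponding $\xi$ as the rows of $W$. The linear map $V_i\mapsto A_i$ is then onto the block diagonal matrices.

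A real semisimple Lie algebra has a generating pair (Kuranishi, 1951). So the algebraic set of pairs $(V_1,V_2)$ that fail the rank condition is proper. □

*Proof of Corollary 7.* Every suffix of a route has bounded Lipschitz constant. Write-back therefore changes the output by $O(D2^{-b})$. For the stated depth and large $b$, we have $\varepsilon_D\le2^{-b}$ and $\log D=O(\log b)$. □

# G SCOPE AND REMAINING PROBLEMS

The results are asymptotic in depth for a fixed finite-dimensional task. The depth at which they begin to hold depends on the library, the inputs and the target set, and the constants are not optimized. The ReLU theorem concerns finitely many inputs and makes no claim about approximation in function space. The proof establishes that good routes exist but gives no efficient way to find them.

Three problems remain open.

1. Remove the logarithmic factor for rational libraries. It enters through Lemma 9, because each layer contributes a factor $D$ to the denominator.
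2. Decide whether every real library attains $\exp(-D^{1-o(1)})$ on its interior targets.
3. Find routes of this accuracy in time polynomial in $D$.
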